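# Implicit regularization of quadratically reparameterized matrix sensing: the exact error exponent

Claude

*Autonomous unpublished manuscript*

***Abstract*—For diagonal linear networks of depth two, Matt and Stöger showed that the limit of gradient flow misses the ℓ¹-minimizer by an error of order $\alpha^{1-\varrho}$. Here $\alpha$ is the scale of initialization and $\varrho$ is a null-space constant. Their proof describes the limit as a Bregman projection. No such description is available for the matrix factorization $X=UU^\top$, where the existing guarantees are upper bounds at finite times.**

**We determine the exponent for this model. A $d\times d$ matrix of fixed rank with distinct non-zero eigenvalues is observed through $N$ Gaussian measurements, where $N/d$ is a large constant. For polynomially small $\alpha$, we prove that gradient flow converges to an interpolant with error $d\,\alpha^{1-\varrho+o(1)}$ in every Schatten norm. The number $\varrho$ is an explicit algebraic function of $N/d$ and the eigenvalues. It differs from the null-space constant and can lie on either side of it. The null-space constant measures the norm of a dual certificate, whereas $\varrho$ measures the length of the dual path of the flow.**

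## I. Introduction

An overparameterized training loss has many global minimizers, and the algorithm decides which one is returned. Matrix factorization [3] and diagonal linear networks [4] are the two standard test cases for this *implicit regularization*. In both, a small initialization steers gradient flow towards a simple solution. The quantitative question is how far from that solution the flow ends.

We study this question for matrix factorization. Let $X^*\in\mathbb R^{d\times d}$ be positive semidefinite of rank $r$. Let $\mathcal A$ be a linear map from the symmetric matrices to $\mathbb R^N$, and let $y=\mathcal AX^*$. Consider the gradient flow of

$$\widetilde{\mathcal L}(U):=\tfrac18\,|\mathcal A(UU^\top)-y|^2,\qquad U\in\mathbb R^{d\times p},\quad p\ge d.$$

We write $X(t):=U(t)U(t)^\top$, take $X(0)$ of size $\alpha$, and denote the limit by $X^\infty(\alpha)$.

If all matrices are diagonal, this is the model of Matt and Stöger [1]. Sharpening [4], [5], they proved that the error of the limit has exact order $\alpha^{1-\varrho}$ for a null-space constant $\varrho$. In [2] they treat signed and deep diagonal networks and ask what happens beyond the diagonal case. Both papers rest on the equivalence with mirror descent, which in general fails when the measurement matrices do not commute [6].

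For such measurements, upper bounds are known under the restricted isometry property. In our normalization, the error is $O(\alpha^{1/4})$ during a finite time window [7] and $O(\alpha^{21/32})$ at a suitable stopping time [8]. For asymmetric factorizations, Wind [9] obtains $O(\alpha^{1-\theta})$ at a stopping time if the isometry constant is small in terms of $\theta$. The trajectory is known to pass near saddle points of increasing rank [10], [11]. The lower bounds of [12] concern the speed of convergence in time. We know of no earlier result that identifies the exponent or bounds the error of the limit from below.

We prove matching upper and lower bounds for Gaussian measurements. With $\nu^2=d/(2N)$ and the residual $z(t):=y-\mathcal AX(t)$, the proof shows that

$$\|X^\infty(\alpha)-X^*\|=d\,\alpha^{1+o(1)}\exp\Big(2\nu\int_0^\infty|z(t)|\,dt\Big),$$

and it evaluates the integral. In the diagonal case, the limit depends only on the endpoint of the dual path $t\mapsto\int_0^tz$. Here the error is determined by the length of that path.

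The proof has three parts.

1. We compute the spectrum of the gradient at each saddle point. This uses Gaussian conditioning and an approximate message passing recursion in the manner of [13], [14].
2. We show that the small eigenvalues of $X(t)$ grow at the rate given by the edge of that spectrum, although the gradients do not commute and depend on $\mathcal A$. The key is that residuals at different times form acute angles, so that a Wick expansion has no cancellations. That a non-commutative development can detect the length of a path goes back to Hambly and Lyons [15]. Developments by random matrices are studied in [16].
3. We show that the rest of the flow cannot remove these eigenvalues, by a lazy-training argument as in [17].

## II. Main Results

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms.

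**Assumption II.1.** Fix $\lambda_1>\dots>\lambda_r>0$, $\chi\ge1$ and $\nu,K>0$, and let $d\to\infty$. We assume that

(a) $X^*$ is deterministic with non-zero eigenvalues $\lambda_1,\dots,\lambda_r$,

(b) in orthonormal bases, $\mathcal A$ has independent $\mathcal N(0,1/N)$ entries, and $d/(2N)\to\nu^2$,

(c) $X(0)=\alpha S$, where $\alpha=d^{-K}$ and $S$ is deterministic with $\chi^{-1}I\preceq S\preceq\chi I$.

Condition (c) covers $U(0)=\sqrt\alpha I$. By conditioning, it also covers independent $\mathcal N(0,\alpha/p)$ entries when $p\ge2d$.

For $0\le k<r$, let $\sigma_k$ be the smallest positive solution of $\sigma^2=\nu^2E_k(\sigma)$, where

$$E_k(\sigma):=\sum_{j>k}\lambda_j^2+\sum_{j\le k}\Big(2\sigma^2+\frac{3\sigma^4}{\lambda_j^2}\Big).\tag{II.1}$$

Let $\tau_0,\dots,\tau_{r-1}$ solve the triangular system

$$\sum_{k=0}^{j-1}\tau_k\Big(\lambda_j+\frac{\sigma_k^2}{\lambda_j}\Big)=1,\qquad j=1,\dots,r,\tag{II.2}$$

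and define

$$\varrho:=2\sum_{k=0}^{r-1}\tau_k\sigma_k.\tag{II.3}$$

For small $\nu$ these numbers exist. With $1/\lambda_0:=0$, they satisfy

$$\sigma_k=\nu\Big(\sum_{j>k}\lambda_j^2\Big)^{1/2}+O(\nu^3),\qquad\tau_k=\frac1{\lambda_{k+1}}-\frac1{\lambda_k}+O(\nu^2).\tag{II.4}$$

In particular, $\tau_k>0$ and $0<\varrho<1$.

**Theorem II.2.** *There is $\nu_0>0$, depending only on $\lambda_1,\dots,\lambda_r$ and $\chi$, with the following property. Suppose that Assumption II.1 holds with $\nu\le\nu_0$ and $K>1/(1-\varrho)$, and let $\eta>0$. With probability tending to one, $X(t)$ converges, $\mathcal AX^\infty(\alpha)=y$, and both bounds below hold.*

*(a) **Upper bound.***
$$\|X^\infty(\alpha)-X^*\|_*\le d\,\alpha^{1-\varrho-\eta}.$$

*(b) **Lower bound.***
$$\|X^\infty(\alpha)-X^*\|\ge d\,\alpha^{1-\varrho+\eta}.$$

The threshold $\nu_0$ does not depend on $K$ or $\eta$, so (II.3) is exact at a fixed ratio $N/d$. The condition on $K$ says precisely that $d\alpha^{1-\varrho}\to0$.

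To compare with [1], split matrices into blocks, with index 1 for the range of $X^*$ and index 2 for its kernel. The matrix version of the constant in [1] is

$$\varrho_{\rm ns}:=\sup\Big\{\frac{-\operatorname{tr}H_{11}}{\operatorname{tr}H_{22}}:\ 0\ne H\in\ker\mathcal A,\ H_{22}\succeq0\Big\}.$$

**Proposition II.3.** *If $2r\nu^2<1$, then $\varrho_{\rm ns}\to2\nu\sqrt{r/(1-2r\nu^2)}$ in probability.*

*Remark.* For $r=1$ we obtain
$$\varrho=\frac{2\nu}{1+\nu^2},\qquad1-\varrho=\lim\frac{(\sqrt{2N}-\sqrt d)^2}{2N+d}.$$
Thus $\varrho<\varrho_{\rm ns}$, and the analogue of the lower bound in [1] is false for matrices.

*Remark.* By (II.4), $\varrho=2\nu\Lambda+O(\nu^3)$, where $\Lambda$ is the length of the polygon
$$s\mapsto(\min\{1,\lambda_js\})_{j\le r},\qquad s\ge0.$$
Its endpoints are at distance $\sqrt r$, and $\varrho_{\rm ns}$ tends to $2\nu\sqrt r+O(\nu^3)$. For $r\ge2$ we have $\sqrt r<\Lambda<r$. Hence $\varrho>\varrho_{\rm ns}$ for small $\nu$, and the analogue of the upper bound in [1] is false as well. Unlike in the diagonal case, the exponent depends on the sizes of the $\lambda_j$.

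*Remark.* Our bounds match up to $\alpha^{o(1)}$, while those of [1] match up to constants. We do not treat repeated eigenvalues, the optimal $\nu_0$, or the limit $\alpha\to0$ at fixed $d$.

## III. Proofs

### A. Technical preliminaries

By rotation invariance, assume that $X^*$ is diagonal, and put $\lambda_i:=0$ for $i>r$. Let
$$\ell:=\log(1/\alpha),\qquad n:=d-r,\qquad g:=\min_{j\le r}(\lambda_j-\lambda_{j+1}),\qquad W(w):=(\mathcal A^*w)_{22}.$$
For symmetric $B$, let $\mu_j(B)$ be its $j$-th largest eigenvalue. Let $[B]_k$ be the part of its spectral decomposition that belongs to $\mu_1,\dots,\mu_k$.

The constants $c,C>0$ and those in $O(\cdot)$ and $\asymp$ depend only on the $\lambda_j$ and $\chi$. We choose $\varepsilon>0$ small in terms of these data, and then $\nu_0\le\varepsilon^3$ small. The symbol $o(\cdot)$ refers to $d\to\infty$ with all other parameters fixed, and is uniform in time. Matrix errors are in spectral norm unless stated otherwise. Statements about $\mathcal A$ hold with probability tending to one.

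We use three standard facts.

**Restricted isometry.** By the covering argument of [18, Theorem 2.3], with probability $1-e^{-cd}$ the map $\mathcal A$ has isometry constant $C\nu$ on matrices of rank two. Polarization and spectral decomposition give, for all $Z$ and $w$,
$$\|\mathcal A^*\mathcal AZ-Z\|\le C\nu\|Z\|_*,\qquad|\mathcal AZ|\le2\|Z\|_*,\qquad\|\mathcal A^*w\|\le2|w|.\tag{III.1}$$

**Truncation.** If $B$ and $B'$ are within $g/4$ of $X^*$ and $k\le r$, the contour integral for $[B]_k$ gives
$$\|[B]_k-[B']_k\|_*\le C\|B-B'\|.\tag{III.2}$$

**Spiked matrices** [19, Theorems 2.1 and 2.2]. Let $G$ be a GOE matrix with limiting spectrum $[-2\sigma,2\sigma]$, where $\sigma<\lambda_r$. For $j\le r$, the $j$-th eigenvector of $X^*+G$ has limiting squared overlap $1-\sigma^2/\lambda_j^2$ with $e_j$, and $0$ with the other $e_i$, $i\le r$. Moreover,
$$\begin{gathered}\|G\|\to2\sigma,\qquad\mu_j(X^*+G)\to\lambda_j+\sigma^2/\lambda_j\quad(j\le r),\\\mu_{r+1}(X^*+G)\to2\sigma,\qquad\|X^*-[X^*+G]_k\|_F^2\to E_k(\sigma).\end{gathered}\tag{III.3}$$
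The last limit follows from the others and the overlaps by expanding the square.

The next three lemmas are proved in Section III-C. The first provides approximate saddle points.

**Lemma III.1.** *For $0\le k<r$ there are $\bar X_k$ with $\|\bar X_k\|_*\le C$ and $\beta_k=1+O(\nu)$ such that $\bar z_k:=y-\mathcal A\bar X_k$ and $\bar B_k:=\bar X_k+\mathcal A^*\bar z_k$ satisfy:*

*(i) $\|\bar X_k-[\bar B_k]_k\|_*=o(1)$.*

*(ii) $\mu_j(\bar B_k)=\beta_k(\lambda_j+\sigma_k^2/\lambda_j)+o(1)$ for $k<j\le r$.*

*(iii) $\nu|\bar z_k|=\beta_k\sigma_k+o(1)$. Both $\mu_{r+1}(\bar B_k)$ and $\mu_1(W(\bar z_k))$ are at most $2\nu|\bar z_k|+o(1)$.*

Fix a constant $C_0$. Call a path $\zeta:[0,T]\to\mathbb R^N$ *admissible* if $T\le C_0\ell$, $|\zeta|\le C_0$, and $\zeta$ is $C_0$-Lipschitz. Put $L_\zeta:=\int_0^T|\zeta|$, and let
$$\dot\Phi=\tfrac12W(\zeta(t))\Phi,\qquad\Phi(0)=I.$$
Let $S':=S_{22}-S_{21}S_{11}^{-1}S_{12}$, so that $\chi^{-1}I\preceq S'\preceq\chi I$. For a unit vector $u$ and $m\in\{0,1,2\}$, set
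$$F_m(u):=\frac{\operatorname{tr}\big(S'\,\Phi(T)^\top W(u)^m\Phi(T)\big)}{\operatorname{tr}S'}.$$
Let $f_m(u)$ be the expectation of $F_m(u)$ for deterministic $\zeta$ and $u$. By orthogonal invariance, $f_m(u)=\frac1n\mathbb E\operatorname{tr}(\Phi^\top W(u)^m\Phi)$. This is a deterministic function of $(\zeta,u)$, which we will evaluate at random arguments.

**Lemma III.2.** *We have $|F_m(u)-f_m(u)|\le d^{-1/10}e^{2\nu L_\zeta}$ simultaneously for $m\le2$, all unit vectors $u$, and all admissible paths with*
$$\int_0^T\mu_1(W(\zeta))_+\,dt\le2\nu L_\zeta+\tfrac1{100}\log d.\tag{III.4}$$

**Lemma III.3.** *Let $\zeta$ be admissible and $u_0$ a unit vector. Suppose that $\langle\zeta(s),\zeta(t)\rangle\ge0$ and $\langle u_0,\zeta(t)\rangle\ge c|\zeta(t)|$ for all $s,t$.*

*(i) Let $J_0,\dots,J_{r-1}$ be measurable subsets of consecutive intervals, with $\langle\zeta(s),\zeta(t)\rangle\ge\rho_k^2$ for $s,t\in J_k$. Then $f_0\ge\exp\big(2\nu\sum_k\rho_k|J_k|-o(\ell)\big)$.*

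*(ii) If $u$ is a unit vector with $|\langle u,\zeta(t)\rangle|\le\vartheta\langle u_0,\zeta(t)\rangle$ for all $t$, then*
$$|f_1(u)|\le\vartheta f_1(u_0),\qquad\Big|f_2(u)-\frac{n+1}{2N}f_0\Big|\le\vartheta^2f_2(u_0).$$

*(iii) If $\nu L_\zeta\ge1$, then $f_1(u_0)\ge c\nu f_0$.*

### B. Proof of the main theorem

Put $M:=\mathcal A^*z$ and $B:=X+M$. Then $\dot U=\frac12MU$, so that
$$\dot X=\tfrac12(MX+XM),\qquad\tfrac d{dt}|z|^2=-2\operatorname{tr}(MXM).\tag{III.5}$$
Hence $M$ is bounded, the flow exists for all times, and $X\succ0$.

Let $x_1\ge\dots\ge x_d$ be the eigenvalues of $X$, with eigenvectors $v_i$. Let $P_j$ be the projection onto $v_1,\dots,v_j$. For almost every $t$,
$$\tfrac d{dt}\log x_i=v_i^\top Bv_i-x_i.\tag{III.6}$$

From now on, $T$ is the first time at which $x_r=\lambda_r-\varepsilon$ or $\sum_{i>r}x_i=1/\log d$. Note that $B-X^*=(\mathcal A^*\mathcal A-I)(X^*-X)$. Thus $B=X^*+O(\nu)$ as long as $t\le T$ and $x_1\le2\lambda_1$. By (III.6), the latter bound persists on all of $[0,T]$.

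For a fixed symmetric matrix $\bar B=X^*+O(\nu)$ and $0\le j\le r$, define
$$\psi_j:=\sum_{i\le j}\mu_i(\bar B)-\operatorname{tr}(P_j\bar B)\ge0.$$
By this definition and Ky Fan's inequality,
$$v_j^\top\bar Bv_j=\mu_j(\bar B)+\psi_{j-1}-\psi_j\quad(j\le r),\qquad v_{r+1}^\top\bar Bv_{r+1}\le\mu_{r+1}(\bar B)+\psi_r.\tag{III.7}$$

**Lemma III.4.** *Let $c_1:=g/(10\lambda_1)$ and let $c_2$ be a small constant. Whenever $x_j\ge(1+c_1)x_{j+1}$ and $\psi_j\le c_2$, we have*
$$\dot\psi_j\le-c\psi_j+C\|B-\bar B\|^2.$$

*Proof.* Differentiate $P_j$ using (III.5). In the eigenbasis of $X$ this gives
$$\dot\psi_j=-\sum_{i\le j<l}\frac{x_i+x_l}{x_i-x_l}B_{il}\bar B_{il}\le-\tfrac12\|P_j^\perp\bar BP_j\|_F^2+C\|B-\bar B\|^2,$$
because the weights lie in $[1,C]$.

Let $\theta_i$ be the principal angles between the range of $P_j$ and the leading $j$-dimensional eigenspace of $\bar B$. Since $\bar B$ is bounded and has a gap at $j$, we have $\psi_j\asymp\sum_i\sin^2\theta_i$. In the eigenbasis of $\bar B$,
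$$\|P_j^\perp\bar BP_j\|_F^2=\sum_{i<l}(\mu_i(\bar B)-\mu_l(\bar B))^2(P_j)_{il}^2\ge c\sum_i\sin^2\theta_i\cos^2\theta_i\ge c\psi_j.\qquad\square$$

We first describe the flow up to errors of order $\nu$.

**Lemma III.5.** *There is $t_0$, independent of $d$, such that on $[t_0,T]$ and for $j\le r$,*
$$x_j\ge(1+c_1)x_{j+1},\qquad v_j=\pm e_j+O(\nu),\qquad\tfrac d{dt}\log x_j=\lambda_j-x_j+O(\nu).$$

*Proof.* Take $\bar B=X^*$. On a fixed interval $[0,s]$ we have $M=X^*+O(\nu)$. If $\nu$ is small in terms of $s$, then
$$(2\chi)^{-1}e^{sX^*}\preceq X(s)/\alpha\preceq2\chi e^{sX^*}.$$
Hence $x_i(s)\asymp\alpha e^{\lambda_is}$. The identity $v_i^\top X^{-1}v_i=1/x_i$ then gives $\psi_j(s)\le Ce^{-gs}$. Fix a constant $s$ so large that both hypotheses of Lemma III.4 hold strictly at time $s$, for all $j\le r$.

As long as they hold, $\dot\psi_j\le-c\psi_j+C\nu^2$, which preserves the second one. By (III.6) and (III.7),
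$$\tfrac d{dt}\log(x_j/x_{j+1})\ge g/2-(x_j-x_{j+1}).$$
This is positive if $x_j\le(1+2c_1)x_{j+1}$, which preserves the first one. After time $t_0:=s+C\log(1/\nu)$ we have $\psi_j=O(\nu^2)$, and the claims follow. □

For $1\le j\le r$, let $t_j$ be the first time in $[0,T]$ with $x_j=\lambda_j/2$, or $t_j:=T$ if there is none. The logistic equations in Lemma III.5 give
$$t_j=\min\{T,(1+O(\nu))\ell/\lambda_j\},\qquad\int_0^{t_j}x_j\,dt\le C,\qquad x_j\le\lambda_j+O(\nu).$$
After $t_j$, the eigenvalue $x_j$ stays above $\lambda_j/2$ and comes within $O(\nu)$ of $\lambda_j$ in bounded time. Thus $T\le C\ell$. The intervals $I_k:=[t_k,t_{k+1}]$, $0\le k<r$, cover $[0,T]$ up to a set whose measure is bounded independently of $d$.

The next lemma computes the length $L(t):=\int_0^t|z|$ of the dual path.

**Lemma III.6.** *We have $x_r(T)=\lambda_r-\varepsilon$ and*
$$\int_{I_k}|z-\bar z_k|\,dt=o(\ell),\qquad2\nu L(T)=\varrho\ell+o(\ell).\tag{III.8}$$
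*Moreover, for $0\le s\le t\le T$,*
$$x_{r+1}(t)\le\alpha e^{2\nu L(t)+o(\ell)},\qquad\int_s^t\mu_1(W(z))_+\le2\nu(L(t)-L(s))+o(\ell).\tag{III.9}$$

*Proof.* In the interior of $I_k$ we have $\|MP_k\|\le C\|MX\|$. The matrix
$$\hat B:=P_kBP_k+P_k^\perp BP_k^\perp$$
is within $\|MP_k\|$ of $B$. By Lemma III.5, it equals $X^*+O(\nu)$, and $[\hat B]_k=XP_k+P_kMP_k$. So (III.2) gives
$$\|X-[B]_k\|_*\le C\|MX\|+Cx_{k+1}+o(1).$$
By (III.1) and (III.2),
$$\|[B]_k-[\bar B_k]_k\|_*\le C\|B-\bar B_k\|\le C\nu\|X-\bar X_k\|_*.$$
With Lemma III.1(i), it follows that
$$\|X-\bar X_k\|_*\le C\|MX\|+Cx_{k+1}+o(1).$$
By (III.5) and Cauchy–Schwarz, $\int_0^T\|MX\|\le C\sqrt\ell$. Hence the integrals over $I_k$ of $\|X-\bar X_k\|_*$, $\|B-\bar B_k\|$ and $|z-\bar z_k|$ are all $o(\ell)$.

Now apply Lemma III.4 on $I_k$ with $\bar B=\bar B_k$. Its hypotheses hold by Lemma III.5, and it gives $\int_{I_k}\psi_j=o(\ell)$. Then (III.9) follows from (III.6), (III.7) and Lemma III.1(iii).

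Put $s_k:=\beta_k|I_k|/\ell$. The same equations and Lemma III.1(ii) yield
$$\frac1\ell\log\frac{x_j(t_j)}\alpha=\sum_{k<j}s_k\Big(\lambda_j+\frac{\sigma_k^2}{\lambda_j}\Big)+o(1).$$
The left side is at most $1+o(1)$, with equality if $t_j<T$. Compare this with (II.2), by induction on $k$. If $t_{k+1}<T$, then $s_k=\tau_k+o(1)$. For the first $k$ with $t_{k+1}=T$, if there is one, we get $s_k\le\tau_k+o(1)$, and all later $s_k$ vanish. Therefore
$$2\nu L(T)=2\ell\sum_ks_k\sigma_k+o(\ell)\le\varrho\ell+o(\ell).$$
Since $K(1-\varrho)>1$, (III.9) gives $d\,x_{r+1}(T)=o(1/\log d)$. So $T$ is the time at which $x_r=\lambda_r-\varepsilon$. In particular $t_r<T$, and the last display is an equality. □

As in [7], [8], we separate the signal from a nuisance part. We use the Schur complement for this:
$$\Theta:=X_{21}X_{11}^{-1},\qquad Y:=X_{22}-\Theta X_{12}.$$
We have $(X^{-1})_{22}=Y^{-1}$ and $(X^{-1})_{12}=-\Theta^\top Y^{-1}$. Differentiating $X^{-1}$ shows that $Y=VV^\top$ for all $t\ge0$, where
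$$\dot V=\tfrac12\big(W(z)-\Theta M_{12}\big)V,\qquad V(0)=(\alpha S')^{1/2}.\tag{III.10}$$

Let $\mathcal T$ be the space of symmetric matrices with zero $22$-block. Put
$$\mathcal R:=\mathcal A(\mathcal T),\qquad\hat y:=y/|y|,\qquad V_T:=V(T),\qquad b:=\|V_T\|_F^2.$$
By (III.1), $\|W(w)\|\le C\nu|w|$ for $w\in\mathcal R$. This applies in particular to $w=\hat y$.

**Lemma III.7.** *We have $b=d\alpha^{1-\varrho+o(1)}$, $\|V_T\|^2=o(b)$, and $\langle W(\hat y),V_TV_T^\top\rangle\ge c\nu b$. For every unit vector $u\in\mathcal R^\perp$,*
$$|\langle W(u),V_TV_T^\top\rangle|\le\varepsilon\nu^2b,\qquad\tfrac12\nu\sqrt b\le\|W(u)V_T\|_F\le2\nu\sqrt b.\tag{III.11}$$

*Proof.* We first check that the residuals form acute angles. Let $\xi_j:=(\lambda_j-x_j)_+$ for $j\le r$. On $[0,T]$, Lemma III.5 gives
$$\|X^*-X-\operatorname{diag}(\xi,0)\|_*=O(\nu),\qquad\operatorname{tr}X_{22}=O(\nu^2).\tag{III.12}$$
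Before $t_r$ we have $\xi_r\ge\lambda_r/2$. After $t_r$ we have $\xi_r\ge\varepsilon$ and $\xi_j=O(\nu)$ for $j<r$. In both cases $\xi_r\ge c|\xi|$ and $|\xi|\ge\varepsilon$.

By (III.1), $\langle z(s),z(t)\rangle=\langle\xi(s),\xi(t)\rangle+O(\nu)$. Since $\nu\le\varepsilon^3$ and $y=z(0)+o(1)$, we obtain
$$\langle z(s),z(t)\rangle\ge0,\qquad\langle\hat y,z(t)\rangle\ge c|z(t)|,\qquad|z(t)|\ge\varepsilon/2.$$
Also $|\dot z|\le2\|M\|\|X\|_*\le C$. So $\zeta=z|_{[0,T]}$ is admissible, it satisfies (III.4) by (III.9), and Lemma III.3 applies with $u_0=\hat y$.

By (III.8), there are sets $J_k\subset I_k$ with $|I_k\setminus J_k|=o(\ell)$ on which $|z-\bar z_k|=o(1)$. Lemma III.3(i), with $\rho_k=|\bar z_k|-o(1)$, gives $f_0\ge e^{2\nu L(T)-o(\ell)}$. Lemma III.2 therefore yields $F_m(u)=f_m(u)+o(f_0)$, uniformly in $u$. Together with (III.9),
$$F_0=e^{2\nu L(T)+o(\ell)}=\alpha^{-\varrho+o(1)}.$$
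Lemma III.3(iii) gives $F_1(\hat y)\ge c\nu F_0$. The bound $\|W(\hat y)\|\le C\nu$ gives $f_m(\hat y)\le C\nu^mf_0$.

For a unit vector $u\in\mathcal R^\perp$, (III.12) shows that
$$|\langle u,z\rangle|=|\langle W(u),X_{22}\rangle|\le C\nu^2.$$
So Lemma III.3(ii) applies with $\vartheta=C\nu^2/\varepsilon$. It gives
$$|F_1(u)|\le\tfrac12\varepsilon\nu^2F_0,\qquad\tfrac12\nu^2F_0\le F_2(u)\le2\nu^2F_0.$$
Apart from the bound on $\|V_T\|$, these are the claims with $\Phi(T)V(0)$ in place of $V_T$.

It remains to compare these two matrices. For $t\ge t_0$ we have $Y^{-1}\succeq x_{r+1}^{-1}(P_r^\perp)_{22}$, and hence $\|V\|^2\le2x_{r+1}$. The range of $P_r$ is the graph of a matrix $\Theta_0$ with $\|\Theta_0\|\le1$. Thus $\|X_{21}-\Theta_0X_{11}\|\le2x_{r+1}$. As $X_{11}\succeq\frac12x_rI$, we get $\|\Theta\|\le5$. For $t\le t_0$, both $\|V\|^2/\alpha$ and $\|\Theta\|$ are bounded independently of $d$.

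Since $\Theta M_{12}$ has rank at most $r$, its Frobenius norm is bounded. Duhamel's formula for (III.10) and the two bounds in (III.9) give
$$\|V_T-\Phi(T)V(0)\|_F+\|V_T\|\le\sqrt\alpha\,e^{\nu L(T)+o(\ell)}=d^{-1/2+o(1)}\|\Phi(T)V(0)\|_F.$$
All claims follow, because $\|W(u)\|\le2$. □

Note that $b=o(1)$. We now show that $V$ hardly moves after time $T$. Let $H$ be the orthogonal projection of $X^*-X$ onto $\mathcal T$, and let $h:=\|H\|_F$.

**Lemma III.8.** *We have $\int_T^\infty|z|\le C\varepsilon$. For all $t\ge T$,*
$$h\le C(|z|+b),\qquad\|V-V_T\|_F\le C\varepsilon\nu\sqrt b.$$

*Proof.* By (III.12), $h(T)\le2\varepsilon$ and $|z(T)|\le2\varepsilon$. By (III.5), $|z|$ is non-increasing. We work on the maximal interval starting at $T$ on which
$$h\le\sqrt\varepsilon,\qquad\|V-V_T\|_F\le\nu\sqrt b/8.\tag{III.13}$$
There $X_{11}\succeq cI$, $\|\Theta\|_F\le Ch$, and
$$z=\mathcal AH-\mathcal A(0\oplus VV^\top)+O(h^2).\tag{III.14}$$
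By (III.1), $|\mathcal AZ|\asymp\|Z\|_F$ on $\mathcal T$. Hence $h\le C(|z|+b)\le C\varepsilon$.

Write $z=z'+z''$ with $z'\in\mathcal R$ and $z''\in\mathcal R^\perp$. By (III.11) and (III.13),
$$\tfrac14\nu\sqrt b\,|z''|\le\|W(z'')V\|_F\le3\nu\sqrt b\,|z''|,\qquad\|W(z')V\|_F\le C\nu\sqrt b\,|z'|.$$
Moreover $\|V\|\le\nu\sqrt b$, because $\|V_T\|^2=o(b)$. So (III.10) gives
$$\|\dot V\|_F\le C\nu\sqrt b\,|z|.\tag{III.15}$$

Next we bound from below the quantity $\Gamma\ge0$ given by
$$\Gamma^2:=\operatorname{tr}(MXM)=\Big\|M\begin{pmatrix}I\\\Theta\end{pmatrix}X_{11}^{1/2}\Big\|_F^2+\Big\|M\begin{pmatrix}0\\V\end{pmatrix}\Big\|_F^2.$$
The matrix $\mathcal A^*z''$ vanishes outside the $22$-block. By (III.1), the first block column of $\mathcal A^*z'$ has Frobenius norm at least $c|z'|$. Therefore
$$\Gamma\ge c|z'|-C\varepsilon|z|,\qquad\Gamma\ge\nu\sqrt b\,\big(\tfrac14|z''|-C|z'|\big).\tag{III.16}$$
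Use the second bound when $|z'|/|z|$ is below a small constant, and the first bound otherwise. This gives $\Gamma\ge c\nu\sqrt b\,|z|$ throughout.

Let $T'\ge T$ be the first time at which $|z''|\ge|z|/2$. Before $T'$, the first bound in (III.16) gives $\Gamma\ge c|z|$. By (III.5) and (III.15), up to time $T'$ we then have
$$\int_T^t|z|\le C\varepsilon,\qquad\|V-V_T\|_F\le C\varepsilon\nu\sqrt b.$$
Suppose that $T'$ is reached. At that time, expanding $VV^\top$ around $V_T$ and using (III.11) and (III.14) gives
$$\tfrac12|z|\le|z''|\le C\varepsilon\nu^2b+C(|z|+b)^2.$$
Hence $|z(T')|\le C\varepsilon\nu^2b$. Afterwards $|z|$ decays exponentially at rate at least $c\nu^2b$. So the remaining integral of $|z|$ is again at most $C\varepsilon$.

By (III.15), $\|V-V_T\|_F\le C\varepsilon\nu\sqrt b$ on the whole interval. For small $\varepsilon$, both inequalities in (III.13) remain strict. The interval is therefore $[T,\infty)$. □

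*Proof of Theorem II.2(a).* Since $|z|$ is integrable and $\dot U=\frac12MU$, the flow converges and $z\to0$. In the limit, Lemma III.8 gives $h\le Cb$. Hence
$$\|X^\infty-X^*\|_*\le\|H\|_*+\|V\|_F^2+Ch^2\le Cb=d\alpha^{1-\varrho+o(1)}.\qquad\square$$

*Proof of Theorem II.2(b).* By Lemmas III.7 and III.8 and the bound $\|W(\hat y)\|\le C\nu$, the inequality $\langle W(\hat y),VV^\top\rangle\ge c\nu b$ persists in the limit. Take the inner product of (III.14) with $\hat y$ and use $z=0$. This gives
$$c\nu b\le\langle\hat y,\mathcal AH\rangle+Ch^2\le Ch\le C\|X^\infty-X^*\|.$$
The last step holds because $H$ is determined by $r$ columns of $X^\infty-X^*$. □

### C. Proofs of the auxiliary lemmas

*Proof of Lemma III.1.* Fix $k$ and a large integer $q$. Starting from $\Delta_1:=X^*$, perform the following steps for $s=1,\dots,q$.

1. Choose $D_s$ such that $D_1,\dots,D_s$ are orthonormal and their span contains $\Delta_s$.
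2. Let $w_s$ be the normalized component of $\mathcal AD_s$ orthogonal to $w_1,\dots,w_{s-1}$.
3. Obtain $G_s$ from $\mathcal A^*w_s$ by replacing its coordinates along $D_1,\dots,D_s$ with new independent $\mathcal N(0,1/N)$ variables.
4. Put $\Delta_{s+1}:=X^*-\big[X^*+\sum_{i\le s}\langle\Delta_s,D_i\rangle G_i\big]_k$.

Each query of $\mathcal A$ or $\mathcal A^*$ is determined by the past. Given the past, the part of $\mathcal A$ between the orthogonal complements of the queried vectors still has independent Gaussian entries. Hence $G_1,\dots,G_q$ are independent GOE matrices with limiting spectrum $[-2\nu,2\nu]$, and $\langle w_s,\mathcal AD_s\rangle\to1$. Since $\langle w_s,\mathcal AD_i\rangle=0$ for $i<s$, we have in Frobenius norm
$$\mathcal A^*w_s=D_s+G_s+o(1).\tag{III.17}$$

For $a\in\mathbb R^q$, put $G_a:=\sum_sa_sG_s$ and $X_a:=[X^*+G_a]_k$. A net argument gives $\|G_a\|\le3\nu|a|$ for all $a$.

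Fix $a$ with $\lambda_r\le|a|\le2\|X^*\|_F$ and a unit vector $a'\perp a$. Then (III.3) holds for $G_a$ with $\sigma=\nu|a|$. Since $G_{a'}$ is independent of $G_a$, we also have
$$\langle X^*-X_a,G_{a'}\rangle=o(1).\tag{III.18}$$
By (III.2), all these quantities are Lipschitz in $(a,a')$, uniformly in $d$. Finite nets show that (III.3) and (III.18) hold uniformly in $(a,a')$.

By induction and (III.2), we have $\lambda_r\le\|\Delta_s\|_F\le2\|X^*\|_F$ and
$$\|\Delta_{s+1}-\Delta_s\|_*\le C\nu\|\Delta_s-\Delta_{s-1}\|_F.$$
Now take $a_s:=\langle\Delta_q,D_s\rangle$, and write $\approx$ for equality up to $O(2^{-q})+o(1)$. Then $\Delta_q\approx\Delta_{q+1}=X^*-X_a$ in nuclear norm. Taking Frobenius norms gives $|a|^2\approx E_k(\nu|a|)$. The only root of $\sigma^2=\nu^2E_k(\sigma)$ in $[0,C\nu]$ is the simple root $\sigma_k$, so $\nu|a|\approx\sigma_k$.

The vector $\mathcal A\Delta_q$ lies in the span of the $w_s$. By (III.17), its coordinates are $a_s+\langle\Delta_q,G_s\rangle+o(1)$. The vector $(\langle\Delta_q,G_s\rangle)_s$ has norm $O(\nu)$. By (III.18), its component orthogonal to $a$ is $\approx0$. Hence
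$$\mathcal A\Delta_q\approx\beta_k\sum_sa_sw_s\qquad\text{for some }\beta_k=1+O(\nu).$$
With $\bar X_k:=X_a$, (III.1) and (III.17) yield
$$|\bar z_k|\approx\beta_k|a|,\qquad\mathcal A^*\bar z_k\approx\beta_k(X^*+G_a-X_a).$$
Up to this error, $\bar B_k$ arises from $X^*+G_a$ by multiplying all but the $k$ largest eigenvalues by $\beta_k$. This preserves their order. Also,
$$W(\bar z_k)\approx\beta_k(G_a-X_a)_{22}\preceq\beta_k\|G_a\|I.$$
All claims follow from (III.2) and (III.3) if we let $q\to\infty$ sufficiently slowly with $d$. □

*Proof of Lemma III.2.* First fix $u$ and a measurable path $\zeta$ with $|\zeta|\le C_0$ and $T\le C_0\ell$. Give the maps $\mathcal A$ the Hilbert–Schmidt norm.

The variable $\int\|W(\zeta)\|$ is $L_\zeta$-Lipschitz in $\mathcal A$ and has mean $(2\nu+o(1))L_\zeta$. By Gaussian concentration, every fixed moment norm of $\exp\int\|W(\zeta)\|$ is at most $d^{o(1)}e^{2\nu L_\zeta}$.

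Let $\Omega_\zeta$ be the set of maps $\mathcal A$ such that $\|W(w)\|\le2|w|$ for all $w$ and (III.4) holds with $\frac1{50}$ in place of $\frac1{100}$. This set is convex, and its complement has probability exponentially small in $d$.

On $\Omega_\zeta$, Duhamel's formula bounds the derivative of $\Phi(T)$ in a unit direction by $L_\zeta d^{1/100}e^{\nu L_\zeta}$ in Frobenius norm. Since $\|S'\|_F/\operatorname{tr}S'\le C/\sqrt n$, the function $e^{-2\nu L_\zeta}F_m(u)$ is $d^{-0.47}$-Lipschitz on $\Omega_\zeta$. It is also bounded there by $4d^{1/50}$.

Extend it to all $\mathcal A$ with the same two bounds. By Cauchy–Schwarz, the mean of the extension differs from $e^{-2\nu L_\zeta}f_m(u)$ by an exponentially small amount. The entries of $\mathcal A$ have variance at most $1/d$, so Gaussian concentration gives
$$\mathbb P\big(\mathcal A\in\Omega_\zeta,\ |F_m(u)-f_m(u)|>d^{-1/8}e^{2\nu L_\zeta}\big)\le\exp(-d^{3/2}).$$

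Extend admissible paths by zero. Step functions provide a $d^{-1/4}$-net for them in $L^1$ with at most $\exp(d^{5/4+o(1)})$ elements. Take a union bound over this net and a $d^{-1/4}$-net for $u$.

If an admissible $\zeta$ satisfies (III.4) and $\zeta'$ is its net point, then $\mathcal A\in\Omega_{\zeta'}$ by (III.1). By Duhamel's formula, passing to the net points changes $F_m$ by at most $Cd^{-1/4+1/100}e^{2\nu L_\zeta}$. By the same formula, Hölder's inequality and the moment bound, it changes $f_m$ by at most $d^{-1/4+o(1)}e^{2\nu L_\zeta}$. Adding these errors proves the lemma. □

*Proof of Lemma III.3.* We have
$$\mathbb E\,W(w)_{ij}W(w')_{kl}=\frac{\langle w,w'\rangle}{2N}(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).$$
Wick's formula therefore gives
$$\tfrac1n\mathbb E\operatorname{tr}\big(W(w_1)\cdots W(w_q)\big)=\sum_\pi\omega_\pi\prod_{\{i,j\}\in\pi}\langle w_i,w_j\rangle.$$
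The sum runs over pairings, and the weights $\omega_\pi\ge0$ do not depend on the vectors.

Insert the iterated-integral series of $\Phi(T)$ into $f_m$. The resulting expansion converges absolutely. Indeed, it is dominated by the expansion in which all vectors point in one direction, and that one sums to $\frac1n\mathbb E\operatorname{tr}(W(u)^me^{L_\zeta W(u)})<\infty$.

(i) Let $\zeta'$ equal $\rho_ke_{k+1}$ on $J_k$ and $0$ elsewhere. Then
$$0\le\langle\zeta'(s),\zeta'(t)\rangle\le\langle\zeta(s),\zeta(t)\rangle.$$
So $f_0$ is at least its value for $\zeta'$. The matrices $W(e_{k+1})$ are independent, and their exponentials have scalar expectations. That value is therefore
$$\prod_k\tfrac1n\mathbb E\operatorname{tr}\exp\big(\rho_k|J_k|\,W(e_{k+1})\big).$$
For each fixed $\delta>0$, a positive fraction of the eigenvalues exceeds $2\nu-\delta$, by the semicircle law. This proves (i).

(ii) In each term of $f_1(u)$, the vector $u$ is paired with some $\zeta(t)$. Termwise comparison with $f_1(u_0)$ gives the first bound. In $f_2(u)$, the terms that pair the two copies of $u$ sum to $\frac{n+1}{2N}f_0$. The other terms are dominated by $\vartheta^2$ times the corresponding terms of $f_2(u_0)$.

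(iii) Regard $f_0$ and $f_1=f_1(u_0)$ as functions of the terminal time $t$. We have $\dot f_0=\frac1n\mathbb E\operatorname{tr}(\Phi^\top W(\zeta(t))\Phi)$, so (ii) gives $\dot f_0\le C|\zeta(t)|f_1$. All Wick terms of
$$\dot f_1=\tfrac1n\mathbb E\operatorname{tr}\big(\Phi^\top W(u_0)W(\zeta(t))\Phi\big)$$
are non-negative. Keeping those that pair the two middle factors gives $\dot f_1\ge c\nu^2|\zeta(t)|f_0$. Thus $\varphi:=f_1/f_0$ satisfies
$$\varphi(0)=0,\qquad\dot\varphi\ge|\zeta|(c\nu^2-C\varphi^2).$$
Hence $\varphi(T)\ge c\nu\tanh(c\nu L_\zeta)$. □

### D. Proof of the null-space formula

*Proof of Proposition II.3.* We have $\dim\mathcal T/N\to2r\nu^2<1$, so $\mathcal A$ is injective on $\mathcal T$. Let $w\in\mathcal R$ be the vector with $\langle w,\mathcal AZ\rangle=\operatorname{tr}Z_{11}$ for all $Z\in\mathcal T$. By the inverse Wishart law, $rN/|w|^2$ is chi-squared with $N-\dim\mathcal T+1$ degrees of freedom. Hence $|w|^2\to r/(1-2r\nu^2)$.

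The map $W$ is independent of $\mathcal A|_{\mathcal T}$, so $\|W(w)\|=2\nu|w|+o(1)$. Every $H\in\ker\mathcal A$ satisfies
$$-\operatorname{tr}H_{11}=\langle W(w),H_{22}\rangle.$$
This proves $\varrho_{\rm ns}\le2\nu|w|+o(1)$.

Conversely, a block $H_{22}$ extends to an element of $\ker\mathcal A$ if $\langle W(u),H_{22}\rangle=0$ for all $u\in\mathcal R^\perp$. Given $\mathcal A|_{\mathcal T}$, these are at most $N$ Gaussian equations independent of $W(w)$.

Restrict $H_{22}$ to the span of the $q:=\lceil d^{2/3}\rceil$ leading eigenvectors of $W(w)$. Their eigenvalues are $2\nu|w|+o(1)$. The positive semidefinite cone on this span has statistical dimension $q(q+1)/4$, which exceeds $N$ by much more than $q$. By the kinematic formula [20, Theorem I], with probability tending to one the cone contains a non-zero solution. This solution gives $\varrho_{\rm ns}\ge2\nu|w|-o(1)$. □
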